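# How Many Kernels Can Empirical Bayesian MKL Select?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning kernel weights by marginal likelihood has been observed to give very sparse solutions. Yet the known bound on the number of selected kernels is the sample size $N$, the same as for block 1-norm multiple kernel learning (MKL). We find the sharp bound for kernels built from independent Gaussian features. At a local maximum of the marginal likelihood, each selected kernel with $r\ge2$ features uses up $w(r)=(3/2-\sqrt{2-2/r})^{-1}$ samples. For kernels with at least $2N$ features, no local maximum selects more than $(3/2-\sqrt2+o(1))N\approx0.086N$ kernels. This holds simultaneously for all outputs and noise levels, and for subexponentially many candidates. With fewer features, the bound covers every local maximum whose effective degrees of freedom stay a fixed fraction below $N$. The constants are exact: uniform combination of $M$ kernels can be a local maximum when $M/N$ is below $1/w(r)$, and cannot when it is above. For block 1-norm MKL, uniform combination remains attainable up to $M/N=1$ for every $r$.

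## 1 Introduction

A prediction problem often comes with many information sources, each of which is a little useful. An image can be described by histograms from many regions, and a genome by markers from many segments. A method that weights such sources should be able to discard useless ones. It should also be able to keep many of them when the data call for it.

We study the second ability for empirical Bayesian MKL, which chooses nonnegative weights for $M$ kernels by maximizing the marginal likelihood of $N$ observations. Tomioka and Suzuki (2010) placed this method in a common framework with block 1-norm MKL and other regularized models. In their experiments it tended to be less accurate than uniform kernel combination, and they suggested the extreme sparsity of its weights as the reason. This leads us to ask whether different outputs could have made the method keep many kernels. Could it ever have returned the uniform combination?

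For rank-one kernels, Wipf and Rao (2004) showed that local optima are attained with at most $N$ nonzero weights. Bounds of the same dimension-counting type hold for general covariance components (Wipf and Nagarajan, 2009) and for block models (Zhang and Rao, 2011). They do not separate the method from block 1-norm MKL. Aravkin et al. (2014) compared the two methods through shrinkage and mean squared error. Xiao and Slock (2026) derived large-system equations for rank-one Gaussian kernels, under regularity assumptions on a branch of stationary points.

Our first result is a bound that depends on the ranks of the kernels and improves on $N$ by a factor of up to $6+4\sqrt2$. It requires no model for the outputs. Our second result is that the bound is attained by uniform combination. The number $6+4\sqrt2$ also appears in Zwiernik et al. (2017), as the number of independent observation vectors per dimension above which the Gaussian log-likelihood is concave at the true covariance. Both occurrences come from the lower edge of a Wishart spectrum crossing $1/2$. Here there is one observation vector, and it may depend on the kernels, as may the selected set and the weights.

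Section 2 sets up the problem and proves the upper bound. Section 3 treats uniform combination, and Section 4 discusses the scope of the results. The appendices contain the random matrix estimates.

## 2 Local optima of empirical Bayesian MKL

We first write down the optimality conditions and the model for the kernels. We then state two approximations that hold uniformly over the weights, and use them to bound the number of selected kernels.

### 2.1 Optimality conditions

Given Gram matrices $K_1,\dots,K_M$, outputs $y\in\mathbb R^N$ and a noise variance $\sigma^2>0$, empirical Bayesian MKL minimizes
$$
\mathcal L(d)=y^\top\bar K^{-1}y+\log\det\bar K,\qquad \bar K=\sigma^2I+\sum_{m=1}^Md_mK_m,\qquad d\in\mathbb R_+^M .
$$
Let $R=\bar K^{-1}$, $\alpha=Ry$ and $S=\{m:d_m>0\}$. Differentiating twice shows that a local minimizer satisfies
$$
\alpha^\top K_m\alpha=\operatorname{tr}(RK_m)\qquad(m\in S),\tag{1}
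$$
$$
2\alpha^\top\Delta R\Delta\alpha-\operatorname{tr}(R\Delta R\Delta)\ge0\qquad(\Delta\in\operatorname{span}\{K_m:m\in S\}).\tag{2}
$$
The same conditions hold if $\sigma^2$ is also learned. By (2), $\Delta\alpha=0$ forces $\Delta=0$. So if any $N+1$ kernels are linearly independent, we recover the known bound $|S|\le N$.

**Example 1 (Orthogonal kernels).** Let $M=N$, $K_m=e_me_m^\top$ and $y_m^2>\sigma^2$. Then $d_m=y_m^2-\sigma^2$ is a minimizer with positive definite Hessian. It persists when the kernels are slightly perturbed to have full rank. Thus an assumption on ranks alone cannot improve the bound $N$.

**Example 2 (Gaussian features).** Let $K_m=\Phi_m\Phi_m^\top$, where $\Phi_m$ is $N\times r_m$ and all entries of $\Phi=(\Phi_1,\dots,\Phi_M)$ are independent $\mathcal N(0,1/N)$. This is the Gaussian design for group-sparse regression.

We work with Example 2 from now on, so $|S|\le N$ almost surely. We let $N\to\infty$. The numbers $M$ and $r_m$ may depend on $N$, subject to
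$$
\log n=o(N),\qquad n=\sum_mr_m .
$$
"With high probability" means with probability tending to one. The operator, Frobenius and trace norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$.

### 2.2 Approximations that are uniform in the weights

Fix $\eta\in(0,1]$ and put
$$
\omega=\sqrt{\log(nN)/N},\qquad L=\log(1/\omega),\qquad \ell(t)=\frac t{1+t}.
$$
A *configuration* consists of a set $S$ with $|S|\le N$, a number $s\in[\eta,2]$, and weights $b\in[0,L]^S$ with $\sum r_mb_m\le L^2N$. Let $R_b=(sI+\sum b_mK_m)^{-1}$, and define $\tau>0$ and $u_m$ by the Marchenko–Pastur equation
$$
s\tau+\frac1N\sum_{m\in S}r_m\ell(b_m\tau)=1,\qquad u_m=\frac\tau{1+b_m\tau}.\tag{3}
$$
Given $\alpha$ with $\Phi_m^\top\alpha\ne0$ for $m\in S$, let
$$
v_m=\Phi_m^\top\alpha/\|\Phi_m^\top\alpha\|,\qquad\psi_m=\Phi_mv_m .
$$

The next two lemmas hold on events $\Omega_N$ of high probability, along every sequence of outcomes and choices. In particular, all choices may depend on $\Phi$. The proofs are in Appendix A.

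**Lemma 1.** *Take a configuration, a vector $\alpha$ as above, and $b'\in[0,L]^S$. Define $Q$ and $\tau'>0$ by*
$$
Q^{-1}=sI+\sum_m\big[b_m(K_m-\psi_m\psi_m^\top)+b'_m\psi_m\psi_m^\top\big],
$$
$$
s\tau'+\frac1N\sum_m\big[(r_m-1)\ell(b_m\tau')+\ell(b'_m\tau')\big]=1.
$$
*Then*
$$
\sum_m\big|b_m\operatorname{tr}\big(Q(K_m-\psi_m\psi_m^\top)\big)-(r_m-1)\ell(b_m\tau')\big|+\sum_m\big|b'_m\psi_m^\top Q\psi_m-\ell(b'_m\tau')\big|=o(N).\tag{4}
$$
*Consequently $\operatorname{tr}Q/N=\tau'+o(1)$.*

The choice $b'=b$ gives $Q=R_b$ and $\tau'=\tau$.

**Lemma 2.** *Take a configuration and a matrix $0\preceq\hat R\preceq I/\eta$ with $\|\hat R-R_b\|_1=o(N)$. Then $\operatorname{tr}(\hat RK_m)/r_m=u_m+o(1)$ for all but $o(N)$ indices $m\in S$. Moreover, for $c$ in a subspace of $\mathbb R^S$ of codimension $o(N)$,*
$$
\operatorname{tr}(\hat R\Delta\hat R\Delta)\ge\sum_mu_m^2c_m^2-o(1)\|c\|^2,\qquad\Delta=\sum_m\frac{c_mK_m}{\sqrt{r_m}}.
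$$

### 2.3 The number of samples that a kernel uses up

For $\lambda\ge2$ define
$$
w_\lambda(1)=1,\qquad w_\lambda(r)=\Big(1+\frac1\lambda-2\sqrt{\frac{1-1/r}\lambda}\Big)^{-1}\quad(r\ge2),
$$
and let $w=w_2$; see Table 1. For $r\geq2$,
$$
1/w(r)=1/r+\big(\sqrt{1-1/r}-1/\sqrt2\big)^2 .\tag{5}
$$
We have $w(r)\le\min(r,12)$, and $w_\lambda/w\to1$ uniformly in $r$ as $\lambda\downarrow2$.

*Table 1: Samples used up by one kernel, and the resulting largest value of $|S|/N$.*

| $r$ | 1 | 2 | 3 | 4 | 10 | 100 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $w(r)$ | 1 | 2 | 2.90 | 3.63 | 6.31 | 10.77 | $6+4\sqrt2$ |
| $1/w(r)$ | 1 | 0.5 | 0.345 | 0.275 | 0.158 | 0.093 | 0.086 |

These constants come from a scalar inequality.

**Lemma 3.** *Let $t\ge0$, $0<\theta<1$, $\beta=\lambda(1+t)-t$ and $\beta\theta>1$. Then*
$$
(r-1)\ell(t\theta)+\frac{\beta\theta}{\beta\theta-1}-\theta r\ell(t)\ge(1-\theta)w_\lambda(r).
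$$

**Proof.** Put $x=\ell(t\theta)$ and $\xi=\theta(1+t)/(1+t\theta)$. Then $1-\xi=(1-\theta)(1-x)$ and $\lambda\xi-1=(\beta\theta-1)(1-x)$, so $1/\lambda<\xi<1$. The left side divided by $1-\theta$ equals
$$
\frac{x^2}{\xi/r}+\frac{(1-x)^2}k,\qquad k=\frac{(\lambda\xi-1)(1-\xi)}{\lambda\xi}.
$$
By Cauchy–Schwarz, this is at least the reciprocal of
$$
\xi/r+k=1+1/\lambda-(1-1/r)\xi-1/(\lambda\xi).
$$
Now use the arithmetic–geometric mean inequality if $r\ge2$, and $\xi<1$ if $r=1$. ∎

Call $d$ *$\delta$-regular* if $\operatorname{tr}R\ge\delta N\|R\|$. This holds if $\bar K$ has condition number at most $1/\delta$. It also holds if the effective degrees of freedom $N-\sigma^2\operatorname{tr}R$ are at most $(1-\delta)N$.

**Theorem 4.** *Fix $\delta,\varepsilon>0$. With high probability, for all $y$ and $\sigma>0$, every $\delta$-regular local minimizer of $\mathcal L$ satisfies*
$$
\sum_{m:\,d_m>0}w(r_m)\le(1+\varepsilon)N.\tag{6}
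$$

**Proof.** Put $t_0=2/\varepsilon$. Choose $\lambda\in(2,3)$ and $t_*\ge t_0$ such that
$$
\inf_r\frac{w_\lambda(r)}{w(r)}\ge\frac1{1+\varepsilon/2},\qquad \ell(t_*)\,\ell\Big(\frac{t_*}{3(1+t_0)}\Big)\ge\frac1{1+\varepsilon/2}.\tag{7}
$$
Then choose $\eta$ and $\lambda_0$ with $2(1+\eta)^2<\lambda_0<\lambda$. Suppose that (6) fails at some outcome in $\Omega_N$ for infinitely many $N$. We argue along this sequence and pass to subsequences freely.

*Step 1: truncating the weights.* Rescale $d$, $\sigma^2$ and $yy^\top$ by a common factor so that $\|R\|=1$. Then $\sigma^2\le1$. Put
$$
s=\sigma^2+\eta,\qquad\hat R=(\bar K+\eta I)^{-1},\qquad b_m=\min(d_m,L).
$$
We have $\hat R\preceq R\preceq(1+\eta)\hat R$, $\hat R\preceq R_b$, and $\operatorname{tr}\hat R\ge\delta N/2$.

Suppose $\sum r_mb_m>L^2N$, and scale $b$ down until equality holds. Then (3) gives $\tau\le1/(L^2-L)\to0$, while still $\operatorname{tr}R_b\ge\delta N/2$. This contradicts Lemma 1. Hence $(S,s,b)$ is a configuration, and $\delta/3\le\tau\le1/\eta$ for large $N$.

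Next use the identities
$$
N=s\operatorname{tr}\hat R+\sum d_m\operatorname{tr}(\hat RK_m)=s\operatorname{tr}R_b+\sum b_m\operatorname{tr}(R_bK_m).
$$
Since $d_m\operatorname{tr}(\hat RK_m)\le r_m$, Lemma 1 and (3) give
$$
s\operatorname{tr}(R_b-\hat R)\le\sum_{d_m>L}\frac{r_m}{1+L\tau}+o(N)\le\frac N{L\tau}+o(N)=o(N).
$$
Thus Lemma 2 applies to $\hat R$.

Let $t_m=\tau b_m$ and $J=\{m\in S:t_m\le t_*\}$. By (3), $\sum_{t_m>t_0}r_m\le(1+\varepsilon/2)N$. Since (6) fails and $w(r)\le\min(r,12)$,
$$
|\{m\in S:t_m\le t_0\}|\ge\varepsilon N/24.\tag{8}
$$

*Step 2: the Hessian forces a spectral gap.* For $c\in\mathbb R^J$, take $\Delta$ as in Lemma 2. By (1), $\Delta\alpha=\Psi a$, where $\Psi=(\psi_m)_{m\in J}$ and $a_m=c_m\sqrt{\operatorname{tr}(RK_m)/r_m}$. The $u_m$ are bounded away from zero on $J$. So on a subspace of codimension $o(N)$, (2) and Lemma 2 give
$$
2(1+\eta)\,a^\top\Psi^\top R_b\Psi a\ge\operatorname{tr}(\hat R\Delta\hat R\Delta)\ge(1-o(1))\sum u_m^2c_m^2\ge\frac{1-o(1)}{1+\eta}\sum u_ma_m^2 .
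$$
The matrices $XX^\top$ and $X^\top X$ have the same nonzero eigenvalues. It follows that $\tau R_b^{-1}-\sum_J\lambda_0(1+t_m)\psi_m\psi_m^\top$ has at least $|J|-o(N)$ negative eigenvalues.

For $m\in J$, choose a multiple $\beta_m$ of $\lambda-\lambda_0$ with
$$
\lambda_0(1+t_m)-t_m\le\beta_m\le\lambda(1+t_m)-t_m .
$$
The $\beta_m$ range over a fixed finite set. Define
$$
A=\tau R_b^{-1}-\sum_Jt_m\psi_m\psi_m^\top\succeq\tau\eta I,\qquad B=\sum_J\beta_m\psi_m\psi_m^\top,\qquad Z=A^{-1/2}BA^{-1/2}.
$$
Then $A-B$ also has at least $|J|-o(N)$ negative eigenvalues, so $Z$ has that many eigenvalues above one. As $\operatorname{rank}Z\le|J|$, only $o(N)$ eigenvalues of $Z$ lie in $(0,1]$.

*Step 3: continuing the equation across the gap.* This step follows the idea behind the support analysis of Marchenko and Pastur (1967) and Silverstein and Choi (1995). For $x>0$,
$$
\frac1N\operatorname{tr}(A+B/x)^{-1}=\int\frac x{x+z}\,\rho_N(dz),
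$$
where $\rho_N$ is the spectral measure of $Z$ weighted by $A^{-1}/N$. These measures have bounded mass, and $\rho_N((0,1])\to0$. Along a subsequence they converge on $[0,\infty]$ to a measure $\rho$, and the integrals converge to
$$
\theta(x)=\rho(\{0\})+\int_{[1,\infty)}\frac x{x+z}\,\rho(dz).
$$
This function is analytic and nondecreasing on $(-1,\infty)$.

We may assume $|\{m\in J:\beta_m=\beta\}|/N\to\pi_\beta$ for each $\beta$. Below, $\beta$ ranges only over values with $\pi_\beta>0$. By (8), one of them is at most $3(1+t_0)$. The functions
$$
g_N(\vartheta)=s\tau\vartheta+\frac1N\sum_{m\in S}(r_m-1_{m\in J})\,\ell(t_m\vartheta)
$$
are locally uniformly bounded on $\operatorname{Re}\vartheta>0$ by (3). By Montel's theorem we may assume that they converge locally uniformly to an analytic $g$, which is nonnegative on $(0,\infty)$.

Apply Lemma 1 with $b'_m=\beta_m/(x\tau)$ on $J$ and $b'_m=b_m$ elsewhere. Then $Q=\tau(A+B/x)^{-1}$, so $\tau'/\tau\to\theta(x)$. The second sum in (4) gives
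$$
\sum_\beta\pi_\beta\frac{\beta\theta(x)}{x+\beta\theta(x)}=\lim\frac1N\operatorname{tr}\big(Z(x+Z)^{-1}\big)\ge\frac{\sum_\beta\pi_\beta}{1+x}.
$$
Hence $\theta(x)\ge1/\max\beta$ for $x>0$, and therefore $\theta(0)>0$. The equation for $\tau'$ becomes
$$
g(\theta(x))+\sum_\beta\pi_\beta\frac{\beta\theta(x)}{x+\beta\theta(x)}=1.\tag{9}
$$

Now decrease $x$ through zero. By analyticity, (9) persists as long as $\theta(x)$ and all the denominators stay positive. For such $x<0$, every term of (9) is nonnegative, so
$$
x+\beta\theta(x)\ge\pi_\beta\,\beta\theta(x)\ge\pi_\beta|x|.
$$
Positivity therefore cannot be lost before $x=-1$. With $\theta=\lim_{x\downarrow-1}\theta(x)$, we obtain
$$
g(\theta)+\sum_\beta\pi_\beta\frac{\beta\theta}{\beta\theta-1}=1,\qquad\beta\theta>1\text{ for every }\beta.\tag{10}
$$
In particular $\theta\ge1/(3(1+t_0))$. Equation (3) gives $g(1)+\sum\pi_\beta\ge1$, and $g$ is increasing, so (10) also forces $\theta<1$.

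*Step 4: adding up the costs.* Write (10) at finite $N$, with an $o(1)$ error, and subtract $\theta$ times (3). Apply Lemma 3 to each $m\in J$, except the $o(N)$ indices with $\pi_{\beta_m}=0$. This is allowed because $\beta\theta/(\beta\theta-1)$ decreases in $\beta$. For the other indices use $\ell(t\theta)-\theta\ell(t)=(1-\theta)\ell(t)\ell(t\theta)$. Dividing by $1-\theta$ gives
$$
\sum_{m\in J}w_\lambda(r_m)+\ell(t_*)\ell(t_*\theta)\sum_{m\in S\setminus J}r_m\le N+o(N).
$$
By (7), $\sum_Sw(r_m)\le(1+\varepsilon/2)N+o(N)$, a contradiction. ∎

In two cases the regularity condition is automatic.

**Corollary 5 (All local minimizers).** *Fix $\varepsilon>0$. The following hold with high probability.*

*(a) If every $r_m\ge2N$, then for all $y$ and $\sigma>0$, every local minimizer selects at most $(3/2-\sqrt2+\varepsilon)N$ kernels.*

*(b) For arbitrary $r_m$, and all $y,\sigma$ with $\|y\|^2\le3N\sigma^2$, every local minimizer satisfies (6).*

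**Proof.** For (a), the singular values of all the $\Phi_m$ lie within $1.1$ of $\sqrt{r_m/N}$ with high probability (Davidson and Szarek, 2001). So every $K_m$, and hence every $\bar K$, has condition number at most $65$. For (b), equation (1) gives
$$
N-\sigma^2\operatorname{tr}R=y^\top R(\bar K-\sigma^2I)Ry\le\|y\|^2/(4\sigma^2)\le3N/4.\qquad∎
$$

## 3 When can uniform combination be learned?

In this section all $r_m$ equal $r$, where $r$ is fixed or tends to infinity, and $M/N\to\mu>0$. In limiting expressions we read $1/r$ as $0$ in the second case.

To make $d=\mathbf 1$ a local minimizer, we must solve the quadratic equations (1) for $\alpha$ without losing control of the Hessian. We do so by planting an approximate solution. The idea is known as quiet planting (Krzakala and Zdeborová, 2009); see Subag (2023) for related second moment computations on the sphere.

For a unit vector $x$, let $\mathbb P_x$ be the following law of $\Phi$. The vectors $\sqrt N\Phi_m^\top x$ are independent and uniform on the sphere of radius $\sqrt r$. The part $(I-xx^\top)\Phi$ is independent of them and keeps its Gaussian law.

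**Lemma 6.** *If $r\ge2$ and $\mu<1$, the average of $\mathbb P_x$ over uniform $x$ is within total variation distance $o(1)$ of the Gaussian law of $\Phi$.*

**Proof.** Mehler's kernel on $\mathbb R^r$, expanded in orthonormal Hermite polynomials $H_j$, is
$$
k_q(g,g')=(1-q^2)^{-r/2}\exp\frac{2q\langle g,g'\rangle-q^2\|g\|^2-q^2\|g'\|^2}{2(1-q^2)}=\sum_jq^{|j|}H_j(g)H_j(g').
$$
Let $\kappa(q)$ be its average over independent uniform $g,g'$ on the sphere of radius $\sqrt r$. Then $\kappa$ is an even power series with nonnegative coefficients. It has no $q^2$ term, because the sphere and the Gaussian have the same second moments.

The cosine $h$ between $g$ and $g'$ has density proportional to $(1-h^2)^{(r-3)/2}$. Substitute $h=(q+h')/(1+qh')$ and put $\zeta=1+qh'$. With $h'$ distributed as $h$, this gives
$$
\kappa(q)=(1-q^2)^{-1/2}\,\mathbb E\big[\zeta\,(\zeta^{-1}e^{1-1/\zeta})^r\big]\le(1-q^2)^{-1/2},
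$$
since $\zeta^{-1}e^{1-1/\zeta}\le1$ and $\mathbb E\zeta=1$. Comparing with $\kappa(1/2)$ also gives $\kappa(q)\le1+19q^4$ for $|q|\le1/2$.

Smooth the planted law by replacing $\Phi$ with $a\Phi+\sqrt{1-a^2}\,\Phi'$, where $a<1$ and $\Phi'$ is an independent Gaussian array. The smoothed $\mathbb P_x$ has density $\prod_m\mathbb E_g\,k_a(\sqrt N\Phi_m^\top x,g)$ with respect to the Gaussian law. So the density of the mixture has second moment
$$
\mathbb E\kappa(a^2q)^M\le\mathbb E\kappa(q)^M,
$$
where $q=\langle x,x'\rangle$ has density $O(\sqrt N)(1-q^2)^{(N-3)/2}$.

The range $|q|\le N^{-1/3}$ contributes at most $1+o(1)$. The remaining range contributes $O(\sqrt N)\exp(-(N-M-3)N^{-2/3}/2)=o(1)$. This bounds the total variation distance by $o(1)$, uniformly in $a$. Let $a\uparrow1$ and use lower semicontinuity of total variation under weak convergence. ∎

When $n=Mr>N$, we whiten the kernels. Put
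$$
U=\Phi^\top(\Phi\Phi^\top)^{-1/2},\qquad D_c=\operatorname{diag}(c_1I_r,\dots,c_MI_r),\qquad Y(c)=U^\top D_cU=\sum_mc_mY_m .
$$
Note that $Y(\mathbf 1)=I$. Let $Y^\circ(c)$ be the traceless part of $Y(c)$, and set $p=N/n$ and $\nu=p\sqrt r$. The next lemma is proved in Appendix B.

**Lemma 7.** *Let $n>N$ and $\mu<1$. Then $\mathbb E\sum_m(\operatorname{tr}Y_m-N/M)^2\le2p$. Moreover, with high probability:*

*(i) $\max_m|\operatorname{tr}Y_m-N/M|=o(1)$;*

*(ii) $\|Y^\circ(c)\|_F\le(1+o(1))\nu\|c\|$ for all $c$;*

*(iii) if $r\to\infty$, then $\|Y(c)\|\le o(\nu)\|c\|$ for all $c\perp\mathbf 1$.*

With the quadratic loss, block 1-norm MKL amounts to minimizing $y^\top\bar K^{-1}y+C\sum_md_m$. We can now compare the two methods.

**Theorem 8.** *The following hold with high probability.*

*(a) If $\mu<1/w(r)$, there are $y$ and $\sigma>0$ for which $d=\mathbf 1$ is a local minimizer of $\mathcal L$ with positive definite Hessian.*

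*(b) If $\mu>1/w(r)$, no positive multiple of $\mathbf 1$ is a local minimizer of $\mathcal L$, for any $y$ and $\sigma>0$.*

*(c) If $\mu<1$, then for all $\sigma,C>0$ there is a $y$ for which $d=\mathbf 1$ is the unique solution of block 1-norm MKL.*

**Proof.** In (b), $n/N$ is bounded away from one from above, since $w(r)\le r$. Thus $\Phi\Phi^\top$ has bounded condition number, and Theorem 4 applies.

In (a) and (c) we choose $\alpha$ and set $y=\bar K\alpha$. Both assertions are invariant under rotations of $\mathbb R^N$. So for $r\ge2$, Lemma 6 lets us work under $\mathbb P_{e_1}$.

In (c) the objective is convex, with gradient $C-\alpha^\top K_m\alpha$ and Hessian $2\alpha^\top\Delta R\Delta\alpha$. For $r\ge2$, a suitable multiple of $e_1$ makes the gradient vanish. The Hessian is positive definite because the vectors $K_me_1$ are almost surely linearly independent. For $r=1$, solve $\Phi^\top\alpha=\sqrt C\,\mathbf 1$.

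It remains to prove (a). If $n\le N$, then $\Phi^\top\alpha$ can be prescribed freely, so (1) can be solved. As $\sigma\to0$, we have $\Phi^\top R\Phi\to I$, and the Hessian tends to $2rI-rI\succ0$. We may therefore assume $n>N$, which forces $r\ge3$. By (5), the hypothesis becomes
$$
\gamma_*:=\sqrt{1-1/r}-\sqrt{\mu-1/r}>1/\sqrt2 .
$$
Fix $1/\sqrt2<\gamma_1<\gamma<\gamma_*$.

We first take $\sigma=0$. In terms of $z=(\Phi\Phi^\top)^{1/2}\alpha$, equation (1) and the Hessian read
$$
z^\top Y_mz=\operatorname{tr}Y_m,\qquad H(c,c)=2\|Y(c)z\|^2-\|Y(c)\|_F^2 .\tag{11}
$$
Taking $\alpha$ proportional to $e_1$ gives a vector $z_0$ with $z_0^\top Y_mz_0=N/M$ for every $m$. The vector $a=Uz_0=\Phi^\top\alpha$ is a fixed multiple of the first row of $\Phi$.

*Step 1: a bound on subspaces.* Let $V\subset\mathbb R^n$ be a subspace of dimension $M+O(1)$ determined by the first row of $\Phi$. We claim that, except with probability exponentially small in $N$,
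$$
\|U^\top v\|\ge\gamma\sqrt p\,\|v\|\qquad(v\in V).\tag{12}
$$
Suppose a unit vector $v\in V$ violates (12). Its normalized projection onto $\ker\Phi$ then lies in
$$
\mathcal C=\{u:\|u\|=1,\ \operatorname{dist}(u,V)\le\gamma\sqrt p\}.
$$
The Gaussian width of $\mathcal C$ is $W=\sqrt N\,(\max_{0\le h\le\gamma}f(h)+o(1))$, where
$$
f(h)=h\sqrt{1-1/r}+\sqrt{\mu-h^2/r}.
$$
This function is strictly increasing on $[0,\gamma_*]$, and $f(\gamma_*)=1$. So $W/\sqrt N$ stays below one by a fixed margin.

Gordon's theorem (1988) states that a standard Gaussian $k\times n$ matrix $G$ satisfies $\min_{u\in\mathcal C}\|Gu\|>\sqrt{k-1}-W-t$ with probability at least $1-e^{-t^2/2}$. Applied to the last $N-1$ rows of $\sqrt N\Phi$, it shows that $\ker\Phi$ misses $\mathcal C$. This proves (12).

*Step 2: a bound near $z_0$.* Fix any constant $B$. We claim that with high probability
$$
\|Y(c)z\|\ge\gamma_1\nu\|c\|\qquad\text{for all }c,\tag{13}
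$$
whenever $\|z-z_0\|\le B$ and each $z^\top Y_mz$ lies between $N/M$ and $\operatorname{tr}Y_m$. Let $V_0=\{D_ca:c\in\mathbb R^M\}$, and note that $N/M=rp$.

Suppose $r\to\infty$. Then (12) for $V_0$ gives $\|Y(c)z_0\|\ge\gamma\nu\|c\|$. The mean $\bar c$ of the entries of $c$ equals $z_0^\top Y(c)z_0/N$, and $\|z_0\|^2=N$. Writing $Y(c)=Y(c-\bar c\mathbf 1)+\bar cI$, Lemma 7(iii) gives
$$
\|Y(c)(z-z_0)\|\le o(\nu)\|c\|+B\|Y(c)z_0\|/\sqrt N,
$$
and (13) follows.

Suppose $r$ is fixed, and take a small constant $\xi>0$. At most $B^2/\xi^2$ blocks of $Uz-a$ have norm above $\xi$. Enlarge $V_0$ by all coordinates of those blocks. There are polynomially many such enlargements, so (12) holds for all of them. The vector $D_cUz$ is within $\xi\|c\|$ of the enlarged space. By Lemma 7(i), its norm is $(1+o(1))\sqrt{rp}\,\|c\|$. Hence $\|Y(c)z\|\ge(\gamma\nu-2\xi-o(1))\|c\|$, which gives (13) for small $\xi$.

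*Step 3: solving the equations exactly.* Move the values $z^\top Y_mz$ linearly from $N/M$ to $\operatorname{tr}Y_m$ in unit time. Let $z$ follow from $z_0$ with the velocity of least norm. The transposed Jacobian is $c\mapsto2Y(c)z$. So while $\|z-z_0\|\le B$, the path exists by (13), and its speed is at most
$$
\frac1{2\gamma_1\nu}\Big(\sum_m(\operatorname{tr}Y_m-N/M)^2\Big)^{1/2}.
$$
This is bounded in probability by Lemma 7, since $p/\nu^2=M/N$. Taking $B$ large, with probability arbitrarily close to one the path ends at a solution of (11) that satisfies (13).

At this solution, Lemma 7(ii) gives
$$
H(c,c)\ge(2\gamma_1^2-1-o(1))\nu^2\|c\|^2\qquad\text{whenever }\operatorname{tr}Y(c)=0 .
$$
Also $H(\mathbf 1,c)=\operatorname{tr}Y(c)$ and $H(\mathbf 1,\mathbf 1)=N$, so $H\succ0$. Finally, the Jacobian of (1) in $\alpha$ is surjective. The implicit function theorem therefore extends the solution to small $\sigma>0$, and $H\succ0$ persists. ∎

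When $\mu r\ne1$, the minimizer in (a) is $\delta$-regular for a fixed $\delta>0$. Indeed, its degrees of freedom are at most $n$ if $\mu r<1$, and its condition number is bounded if $\mu r>1$. Hence no value of $w(r)$ in Theorem 4 can be increased.

## 4 Conclusion

The curvature of the marginal likelihood limits the number of kernels that can be active together. For rank-one kernels this limit is the familiar $N$. For full-rank Gaussian kernels with at least $2N$ features it is about $0.086N$, whatever the outputs. In the whole range $1/w(r)<M/N<1$, block 1-norm MKL can return the uniform combination and empirical Bayesian MKL cannot. Since the obstruction is local, a better initialization or a global optimizer does not remove it.

The results have three limitations. First, the kernels are independent, so the constants are not predictions for the correlated image kernels used by Tomioka and Suzuki. Second, the outputs that attain the bound are chosen after seeing the kernels, and typical outputs may select fewer. Third, outside the cases of Corollary 5 our proof needs $\delta$-regularity, and we do not know whether this condition can be dropped.

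## Appendix A. Proofs of Lemmas 1 and 2

Constants may depend on $\eta$. We write $X\prec a$ if every fixed $L^k$ norm of $X$ is at most $a$ times a power of $\log N$, uniformly over configurations. We use Gaussian concentration and isoperimetry (Ledoux, 2001).

We include in $\Omega_N$ the event that $\|\Phi_m\|\le2+\sqrt{r_m/N}$ for all $m$. It fails with probability at most $Me^{-N/2}$. On this event, rounding $s,b,b'$ to a grid of mesh $(nN)^{-4}$ has a negligible effect on both lemmas. The number of choices of $S$ and of grid values is $\exp O(\omega^2N^2)$.

### A.1 Fixed weights

Let $\phi_j$ be independent $\mathcal N(0,I/N)$ vectors. Take deterministic $b_j\in[0,L]$ with $\sum b_j\le2L^2N$. Let $Q=(sI+\sum b_j\phi_j\phi_j^\top)^{-1}$, and let $\tau$ solve $s\tau+N^{-1}\sum\ell(b_j\tau)=1$.

For a matrix $X$ with $N$ rows, put
$$
P(X)=X^\top(sI+XX^\top)^{-1}X=I-s(sI+X^\top X)^{-1}.
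$$
This matrix has rank at most $N$ and lies between $0$ and $I$. Differentiation shows that both inverses are $O(1)$-Lipschitz in $X$ for the Frobenius norm. Hence
$$
\|P(X)-P(X')\|_1\le\min\big\{C\sqrt N\|X-X'\|_F,\ 2\operatorname{rank}(X-X')\big\}.\tag{14}
$$
If $X$ has columns $\sqrt{b_j}\phi_j$, then $s\operatorname{tr}Q=N-\operatorname{tr}P(X)$. So concentration gives $\operatorname{tr}Q-\mathbb E\operatorname{tr}Q\prec1$.

Let $Q_j$ omit column $j$, and put $q_j=\phi_j^\top Q_j\phi_j$ and $\bar\tau=\mathbb E\operatorname{tr}Q/N$. Since $|\operatorname{tr}Q_j-\operatorname{tr}Q|\le1/\eta$, we have $q_j-\bar\tau\prec N^{-1/2}$. The Sherman–Morrison formula gives
$$
\phi_j^\top Q\phi_j=\frac{q_j}{1+b_jq_j},\qquad \frac sN\operatorname{tr}Q+\frac1N\sum_j\ell(b_jq_j)=1 .
$$
Take expectations in the second identity. The left side of the equation defining $\tau$ has slope at least $\eta$, so $\bar\tau-\tau\prec N^{-1/2}$. Therefore
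$$
\phi_j^\top Q\phi_j-\frac\tau{1+b_j\tau}\prec N^{-1/2},\qquad\frac{\operatorname{tr}Q}N-\tau\prec N^{-1/2}.\tag{15}
$$

### A.2 Proof of Lemma 1

Let $\mathcal E$ be the left side of (4), regarded as a function of $\Phi$ and of arbitrary unit vectors $v_m$. Let $X$ have blocks
$$
X_m=\Phi_m\big(\sqrt{b_m}(I-v_mv_m^\top)+\sqrt{b'_m}\,v_mv_m^\top\big).
$$
The random terms in $\mathcal E$ are traces of $P(X)$ against mutually orthogonal projections. Thus $\mathcal E$ is 1-Lipschitz in $P(X)$ for the trace norm.

For deterministic $v_m$, rotation invariance and (15) give $\mathbb E\mathcal E\prec\sqrt N$. By (14) and concentration,
$$
\mathbb P\big(\mathcal E>\mathbb E\mathcal E+\omega^{1/4}N\big)\le\exp\big(-\omega^{1/2}N^2/(CL)\big).\tag{16}
$$
The same tail bound holds, with the threshold increased by $2$, if some $v_m$ are functions of $\Phi^\top e$ for a fixed unit vector $e$. Indeed, resampling the row $e^\top\Phi$ makes the array independent of the $v_m$, and changes $X$ by a matrix of rank at most one.

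We now discretize the $v_m$.

- If $r_m\le\omega N$, replace $v_m$ by a point in an $\omega$-net of its sphere. There are $\exp O(\omega LN^2)$ joint choices.
- If $r_m>\omega N$, replace $v_m$ by $\Phi_m^\top e/\|\Phi_m^\top e\|$. Here $e$ approximates $\alpha/\|\alpha\|$ in a net of mesh $(nN)^{-4}$, which has $\exp O(\omega^2N^2)$ points.

Since $\omega L=o(\omega^{1/2}/L)$, a union bound in (16) gives $\mathcal E=o(N)$ for all discretized choices.

By (14), the first replacement changes $\mathcal E$ by $O(\sqrt L\,\omega N)=o(N)$. For the second, call $m$ exceptional if $\|\Phi_m^\top e\|^2<r_m/(2N)$. These events are independent, each with probability at most $e^{-\omega N/16}$. For given $S$ and $e$, more than $\sqrt\omega N$ indices are exceptional with probability at most $2^N\exp(-\omega^{3/2}N^2/16)$. This survives the union over $S$ and $e$.

Changing the exceptional $v_m$ changes $X$ by rank $o(N)$, and so changes $\mathcal E$ by $o(N)$. The remaining $v_m$ move by $O((nN)^{-3})$, which is negligible. This proves (4). The last assertion follows from $\operatorname{tr}(QQ^{-1})=N$. ∎

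### A.3 Proof of Lemma 2

First fix a configuration. Put
$$
\tilde K_m=(K_m-r_mI/N)/\sqrt{r_m},\qquad F_{ml}=\operatorname{tr}(R_b\tilde K_mR_b\tilde K_l).
$$
Gaussian moment bounds show that $\|K_m\|\prec1+r_m/N$ and that $\|\tilde K_m\|_F$ has bounded moments. For symmetric $W$ independent of $\Phi_m$, the conditional $L^k$ norms of $\operatorname{tr}(\tilde K_mW)$ are $O(\|W\|_F/N)$.

Let $S_0=\{m\in S:r_mb_m\le N^{1/4}\}$, so that $|S\setminus S_0|=o(N)$. For $m\in S_0$, let $R'$ be $R_b$ with $b_m$ set to zero. Then $R'-R_b=b_mR'K_mR_b$.

*Off-diagonal entries.* Let $m\ne l$ be in $S_0$, with $r_l\le r_m$. We show $F_{ml}\prec N^{-3/4}$. Independence gives $\operatorname{tr}(R'\tilde K_mR'\tilde K_l)\prec1/N$. If $r_m\ge N$, then $\|R'-R_b\|\prec N^{-3/4}$, and the claim follows. If $r_m<N$, write
$$
R'\tilde K_mR'-R_b\tilde K_mR_b=\frac{R'K_mR'-R_bK_mR_b}{\sqrt{r_m}}-\frac{\sqrt{r_m}}N(R'^2-R_b^2).
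$$
The second term has Frobenius norm $\prec b_mr_m/N$. For the first, put $\Gamma=\Phi_m^\top R'\Phi_m$. Then $R_b\Phi_m=R'\Phi_m(I+b_m\Gamma)^{-1}$, so
$$
0\preceq R'K_mR'-R_bK_mR_b\preceq2b_m\|\Gamma\|\,R'K_mR',\qquad\|\Gamma\|\prec1 .
$$
Also $\pm\tilde K_l\preceq W:=(K_l+r_lI/N)/\sqrt{r_l}$, and $\operatorname{tr}(R'K_mR'W)\prec r_m\sqrt{r_l}/N$. Thus both terms contribute $\prec b_mr_m/N\le N^{-3/4}$ to $F_{ml}$.

*Diagonal entries.* We show $\mathbb E(u_m^2-F_{mm})_+\prec N^{-1/4}$ for $m\in S_0$. If $r_m\le\sqrt N$, then $\operatorname{rank}K_m\le r_m$ gives
$$
\sqrt{F_{mm}}\ge\operatorname{tr}(R_bK_m)/r_m-O(N^{-1/4}),
$$
and (15) applies.

If $r_m>\sqrt N$, then $\|R'-R_b\|\prec N^{-1/4}$, so we may replace $R_b$ by $R'$. The result is $r_m^{-1}\|\sum_iW_i\|_F^2$, where $W_i=R'^{1/2}(\phi_i\phi_i^\top-I/N)R'^{1/2}$ and $\phi_i$ runs over the columns of $\Phi_m$. We have $\|W_i\|_F^2-\tau^2\prec N^{-1/4}$, and $\tau\ge u_m$. The cross terms for distinct unordered pairs are centered and uncorrelated, with variance $O(N^{-2})$. They contribute $O(1/N)$ in $L^2$.

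*Uniformity.* Independence and $\mathbb E\tilde K_m^2=(N+1)I/N^2$ show that $\sum_SK_m/r_m$ and $\sum_S\tilde K_m^2$ have expected squared Frobenius norm $O(N)$. By Markov's inequality, with probability at least $1/2$ the array $(\Phi_m)_{m\in S}$ satisfies
$$
\max_m\frac{\|\Phi_m\|}{\sqrt{r_m}}\le3,\qquad\Big\|\sum_S\frac{K_m}{r_m}\Big\|_F+\Big\|\sum_S\tilde K_m^2\Big\|_F\le C\sqrt N,
$$
$$
\sum_S\Big|\frac{\operatorname{tr}(R_bK_m)}{r_m}-u_m\Big|+\sum_{m\ne l\in S_0}F_{ml}^2+\sum_{S_0}(u_m^2-F_{mm})_+\le N^{0.9}.\tag{17}
$$
By Gaussian isoperimetry, the actual array is within Frobenius distance $\sqrt{\omega N}$ of an array $\Phi^*$ with all these properties, except with probability $e^{-\omega N^2/2}$. A union bound makes this true for every grid configuration. We mark quantities computed from $\Phi^*$ by a star.

The Lipschitz bound gives $\|R_b-R_b^*\|_F\le C\sqrt{L\omega N}$. Hence $\|\hat R-R_b^*\|_1=o(N)$ and $\|\hat R-R_b^*\|_F=o(\sqrt N)$. All but $\sqrt\omega N$ indices satisfy $\|\Phi_m-\Phi_m^*\|_F^2\le\sqrt\omega$. For these, $\|\tilde K_m-\tilde K_m^*\|_F=o(1)$. This difference has rank at most $2r_m$, so $\|K_m-K_m^*\|_1=o(r_m)$ as well. The first assertion now follows from (17) and
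$$
\sum_m\frac{|\operatorname{tr}((\hat R-R_b^*)K_m^*)|}{r_m}\le\|\hat R-R_b^*\|_F\Big\|\sum_m\frac{K_m^*}{r_m}\Big\|_F=o(N).
$$

For the second assertion, let $D=\hat R^{1/2}-R_b^{*1/2}$. The Powers–Størmer inequality gives $\|D\|_F^2\le\|\hat R-R_b^*\|_1=o(N)$. Summing over the retained indices,
$$
\sum_m\big\|\hat R^{1/2}\tilde K_m\hat R^{1/2}-R_b^{*1/2}\tilde K_m^*R_b^{*1/2}\big\|_F^2\le o(N)+C\operatorname{tr}\Big(D^2\sum_m\tilde K_m^{*2}\Big)=o(N).
$$
A linear map with squared Hilbert–Schmidt norm $o(N)$ has norm $o(1)$ on a subspace of codimension $o(N)$. Apply this to the map whose columns are these differences, and to the off-diagonal part of $F^*$. Set $c_m=0$ outside $S_0$, on the discarded indices, and on the $o(N)$ indices where $F^*_{mm}\ge u_m^2-o(1)$ fails. Finally impose $\sum c_m\sqrt{r_m}=0$, which makes $\Delta=\sum c_m\tilde K_m$. The asserted inequality holds on the remaining subspace. ∎

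## Appendix B. Proof of Lemma 7

The law of $U$ is invariant under rotations of $\mathbb R^n$. We use two standard facts about a Haar matrix $O\in SO(k)$.

- A 1-Lipschitz function of $O$, for the Frobenius distance, exceeds its mean by $t$ with probability at most $e^{-c_0kt^2}$ (Ledoux, 2001).
- If $D$ is symmetric and traceless, then $O^\top DO$ is centered and isotropic in the space of such matrices, which has dimension $(k+2)(k-1)/2$.

The second fact gives $\mathbb E\operatorname{tr}Y_m=N/M$ and $\operatorname{Var}(\operatorname{tr}Y_m)\le2rN/((n+2)(n-1))$. Summing over $m$ proves the moment bound. Since $\sqrt{\operatorname{tr}Y_m}$ is 1-Lipschitz in $U$, the first fact gives (i).

For (ii), fix $\varepsilon>0$, a unit vector $c$, and an index set $I$ of bounded size. Apply an independent Haar rotation to the rows of $U$ outside the blocks in $I$. This leaves the law of $U$ unchanged. Let $\bar c=O(M^{-1/2})$ be the mean of the entries of $c$ outside $I$. Conditionally on $U$, the mean of $Y^\circ(c)$ is $Y^\circ(c_I-\bar c\mathbf 1_I)$.

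Compression by the remaining rows of $U$ is a contraction of rank at most $N(N+1)/2$ on symmetric matrices. By isotropy, the conditional variance of $Y^\circ(c)$ is therefore at most $(1+o(1))\nu^2\|c_{I^c}\|^2$. The norm $\|Y^\circ(c)\|_F$ is $2\|c_{I^c}\|_\infty$-Lipschitz in the rotation, and $n\nu^2\ge N$. Thus
$$
\|Y^\circ(c)\|_F\le\Big(\|Y^\circ(c_I-\bar c\mathbf 1_I)\|_F^2+(1+o(1))\nu^2\|c_{I^c}\|^2\Big)^{1/2}+\varepsilon\nu,\tag{18}
$$
except with probability $\exp(-c_1\varepsilon^2N/\|c_{I^c}\|_\infty^2)$.

Fix a small $\xi>0$. First use (18) with $I=\emptyset$ on $\varepsilon$-nets of the unit vectors supported on at most $\xi^{-2}$ indices. These nets have polynomial total size. Hence $\|Y^\circ(c)\|_F\le(1+O(\varepsilon))\nu\|c\|$ for all such sparse vectors.

Next use (18) on an $\varepsilon$-net of the whole sphere, with $I=\{m:|c_m|>\xi\}$. For small $\xi$, the failure probability $\exp(-c_1\varepsilon^2N/\xi^2)$ beats the net size $(3/\varepsilon)^M$. The sparse bound controls the first term of (18). Passing from the net to the sphere and letting $\varepsilon\downarrow0$ proves (ii).

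For (iii), fix unit vectors $x$ and $c\perp\mathbf 1$. Then $x^\top Y(c)x$ has the law of $\sum_mc_m\|g_m\|^2/\|g\|^2$, where $g=(g_1,\dots,g_M)$ is standard Gaussian in $\mathbb R^n$. The numerator is centered. By Bernstein's inequality, the ratio is $O((\sqrt{rN}+N)/n)$ except with probability $O(e^{-10N})$. Taking $1/4$-nets for $x$ and $c$ gives
$$
\|Y(c)\|=O\big((rN)^{-1/2}+r^{-1}\big)
$$
uniformly over unit $c\perp\mathbf 1$. Since $\nu$ is of order $r^{-1/2}$, this is $o(\nu)$. ∎
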